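# The Fantastic Four Hidden States: When Rashomon Sets Certify Variable Importance under Unobserved Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

A feature is often declared important when no near-optimal model can do without it. An unobserved confounder can overturn this conclusion. The UNIVERSE framework guards against that by asking the analyst to bound *VI-drift*, the change in importance between hidden subgroups. We ask when the conclusion is correct whatever the drift, and find an exact threshold. Under squared or logarithmic loss, it is correct if the hidden variable has at most four states, and it can fail with five. More generally, it is correct for discrete or continuous hidden variables with at most two bits of maximal leakage, and it can fail with any larger amount. We prove explicit lower bounds on the true importance, with optimal constants for squared loss. We also determine the threshold for every smooth, strictly proper binary loss. It never exceeds four, and it equals four exactly when the loss's weight function $w$ has $w^{-1/3}$ concave. For 0-1 loss the threshold is two.

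## 1 INTRODUCTION

Variable importance (VI) is commonly used to decide which features deserve scientific attention. Equally accurate models can rely on different features, which Breiman (2001) called the *Rashomon effect*. A careful analyst therefore examines the *Rashomon set* of all accurate models and trusts a feature only if every one of them needs it.

Donnelly et al. (2026) extend this reasoning to a hidden variable $U$. Their method, UNIVERSE, assumes that the regression function $f_u$ of each hidden subgroup lies in the Rashomon set. It then widens the range of importance over that set by a bound $\tau_j$ on VI-drift. The analyst must supply $\tau_j$ for each feature, and a large enough value erases any finding. This raises a question:

> If every hidden subgroup's model is accurate, and every accurate model needs $X_j$, must $X_j$ be truly important, however large the drift?

In general, the answer is no. Let $X_j$ be a fair coin, let $Z$ be independent and uniform on the integers modulo 5, and set $Y=X_j$ and $U=Z+X_j$. Define

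$$
f_u(x_j,z)=\begin{cases}0&z=u,\\ 1&z=u-1,\\ x_j&\text{otherwise.}\end{cases}
$$

Then $Y=f_U(X_j,Z)$. Each $f_u$ has squared loss $1/5$ on the whole population, while every model that ignores $X_j$ has loss at least $1/4$. Yet changing $X_j$ with $(Z,U)$ held fixed never changes the outcome.

In this work, we show that **under squared or logarithmic loss, no such example exists with four states**, for any distribution of the features. Table 1 gives the threshold for several losses.

| Loss | Largest safe number of hidden states | Result |
|---|---|---|
| 0-1 | 2 | Theorem 1 |
| Spherical | 3 | Theorem 3 |
| Exponential | 4 | Theorem 3 |
| Squared | 4 (more generally, two bits of leakage) | Theorem 2 |
| Logarithmic | 4 (more generally, two bits of leakage) | Theorem 4 |

*Table 1: Exact thresholds, in the sense of Definition 2.*

## 2 RELATED WORK

Our results draw on (i) Rashomon sets, (ii) sensitivity analysis, and (iii) inequalities for proper losses.

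**Variable importance and the Rashomon effect.** Fisher et al. (2019) study the range of model reliance over a Rashomon set, and Dong and Rudin (2020) study the joint set of importance values. Borgonovo et al. (2026) argue against unrestricted permutations of dependent features. The closest work is Donnelly et al. (2026), from whom we take the estimand and the assumption on subgroup models. Their lower bound requires $\tau_j$. To our knowledge, no earlier work identifies how complex $U$ can be before a drift assumption becomes necessary.

**Unobserved confounding.** Cornfield et al. (1959) asked how strong a confounder must be to explain away an association. Ding and VanderWeele (2014) give conditions that depend on its number of states. Jiang et al. (2023) constrain its entropy, Jung and Kang (2026) derive divergence bounds from propensity scores, and Jun and Zincenko (2026) vary the number of latent types in identifiable outcome mixtures. These works concern treatment effects. Chernozhukov et al. (2022) bound the omitted variable bias of linear functionals by Cauchy–Schwarz. Our proof for squared loss is in that spirit, but the target is quadratic and the constraint is the Rashomon condition.

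**Proper losses and convexity.** We use the weight representation of proper losses (Schervish, 1989; Reid and Williamson, 2011), maximal leakage (Issa et al., 2020), and a sign-change comparison of the type developed by Karlin and Novikoff (1963). Two special cases of our two-point inequality are known. For squared loss it follows from the variance bound of Bhatia and Davis (2000). For log loss with equal weights it is the comparison of the Jensen–Shannon and Jeffreys divergences (Crooks, 2008).

## 3 METHODS

Write $X=(X_j,Z)$, where $Z$ collects the other observed features. All variables take values in standard Borel spaces. Let

$$
m(x)=\mathbb E[Y\mid X=x],\qquad f_u(x)=\mathbb E[Y\mid X=x,U=u],
$$

where the *conditional sub-models* $f_u$ are fixed, jointly measurable versions defined for all $x$. Let $L(f)=\mathbb E\,\ell(f(X),Y)$. As in UNIVERSE, we assume the following throughout.

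**Assumption 1.** For some finite $\epsilon$, we have $L(f_u)\le\epsilon$ for every $u$.

Draw $X_j'$ from the law of $X_j$ given $Z$, conditionally independently of $(X_j,U,Y)$, and put $X'=(X_j',Z)$. The model reliance of $f$ and the *true importance* of $X_j$ are

$$
\Phi_j(f)=\mathbb E[\ell(f(X'),Y)-\ell(f(X),Y)],\qquad
\Phi_j^*=\mathbb E[\ell(f_U(X'),Y)-\ell(f_U(X),Y)].
$$

For each loss below, conditioning on $(X,X',U)$ gives

$$
\Phi_j^*=\mathbb E\,D\big(f_U(X),f_U(X')\big), \tag{1}
$$

where $D\ge 0$ is the metric or divergence associated with the loss.

This is conditional model reliance (Fisher et al., 2019). Donnelly et al. draw $X_j'$ from its marginal law, which is the same when $X_j$ and $Z$ are independent, as they are in all our examples. More generally, if $dP_{X_j\mid Z}/dP_{X_j}\le\kappa$, then (1) shows that their true importance is at least $\Phi_j^*/\kappa$. Our lower bounds therefore transfer with an observable constant, which is finite for every finitely valued feature.

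Let $L_{-j}$ be the least loss of any function of $Z$. Since $f(X')$ is a randomized predictor based on $Z$, every $f$ with $L(f)\le\epsilon$ satisfies $\Phi_j(f)\ge L_{-j}-\epsilon$. A positive *Rashomon gap* $L_{-j}-\epsilon$ thus says that every accurate model needs $X_j$.

**Definition 1.** We say that $U$ has *at most $\Gamma$ effective states* if its conditional density given $X$, with respect to a $\sigma$-finite measure $du$, satisfies

$$
p_u(x)\le s_u\quad\text{for all }u,x,\qquad\text{where}\quad \int s_u\,du\le\Gamma .
$$

The least such $\log_2\Gamma$ is the maximal leakage from $X$ to $U$. A variable with $K$ states qualifies with $\Gamma=K$, however it depends on $X$. A variable of any dimension qualifies if $p(u\mid x)\le\Gamma p(u)$.

**Definition 2.** A restriction on $U$ is *safe* for a loss if, for each $\gamma>0$, the true importance is bounded away from zero over all distributions with binary $Y$ that satisfy the restriction and have Rashomon gap at least $\gamma$.

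Safety places no condition on drift. All proofs are in the appendices.

### 3.1 Two States for 0-1 Loss

When the conditional sub-models belong to a class of binary classifiers, as in the experiments of Donnelly et al., they take values in $\{0,1\}$. This forces $Y=f_U(X)$, which we assume whenever we use 0-1 loss.

**Theorem 1.** *Suppose that the loss is a metric, $Y=f_U(X)$, and $U\in\{1,2\}$. Then*

$$
\Phi_j^*\ \ge\ \tfrac12\big(\Phi_j(f_1)+\Phi_j(f_2)\big).
$$

*In particular, two states are safe for 0-1 loss. Three states are not.*

For any model class $\mathcal F$ containing $f_1$ and $f_2$, it follows that

$$
\Phi_j^*\ge\inf\{\Phi_j(f):f\in\mathcal F,\ L(f)\le\epsilon\}.
$$

**With two hidden states, the drift term can be deleted from the UNIVERSE lower bound on conditional model reliance.** This includes classes of sparse decision trees.

### 3.2 Two Bits for Squared Loss

From now on, write

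$$
V=L_{-j}-L(m),\qquad \eta=\epsilon-L(m).
$$

Here $V$ is the cost of leaving out $X_j$, and $\eta$ is the excess loss allowed in the Rashomon set. The Rashomon gap is $V-\eta$.

**Theorem 2.** *Under squared loss, suppose that $\mathbb EY^2<\infty$ and that $U$ has at most $\Gamma$ effective states. Then*

$$
\tfrac12\Big(2\sqrt V-\sqrt{\Gamma\eta}\Big)_+^2\ \le\ \Phi_j^*\ \le\ 2V+2\sqrt{V\Gamma\eta}+2\Gamma\eta .
$$

*For every $\Gamma\ge2$, $V>0$ and $\eta\ge0$, some distribution attains the lower bound. It can be chosen with $\Gamma$ states when $\Gamma$ is an integer. Having at most $\Gamma$ effective states is safe if and only if $\Gamma\le4$.*

At $\Gamma=4$ the lower bound is $2(\sqrt V-\sqrt\eta)_+^2$, which is positive exactly when the Rashomon gap is. The next result gives a finite sample version that does not require the Bayes risk.

**Corollary 1.** *Under squared loss, suppose that $Y$ and all $f_u$ take values in $[0,1]$, and that $U$ has at most four effective states. Let $\mathcal G$ be a fixed class that contains either $\mathbb E[Y\mid Z]$ or all mixtures of the functions $\mathbb E[f_u(X)\mid Z]$. Let $\hat L$ be the infimum of the empirical loss over $\mathcal G$ on $n$ i.i.d. samples. With probability at least $1-\delta$,*

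$$
\Phi_j^*\ \ge\ 2\Big(\sqrt{(\hat L-t_n)_+}-\sqrt\epsilon\Big)_+^2,\qquad t_n=\sqrt{\frac{\ln(1/\delta)}{2n}} .
$$

For example, if $X_j$ is independent of $Z$ and the sub-models are regression trees of depth $d$, we can take $\mathcal G$ to be the mixtures of depth-$d$ trees that omit $X_j$. The bound needs one empirical risk minimization and no enumeration of a Rashomon set.

### 3.3 The Threshold of Every Smooth Proper Loss

Could another loss tolerate five states? Let $Y$ be binary, and let $w\in C^2(0,1)$ be positive with $\int_0^1t(1-t)w(t)\,dt<\infty$. The proper loss with weight $w$ is $\ell(f,y)=D(y,f)$, where

$$
D(x,y)=\int_{x\wedge y}^{x\vee y}|x-t|\,w(t)\,dt .
$$

This is the Bregman divergence of any $\psi$ with $\psi''=w$, and $L(f)-L(m)=\mathbb E\,D(m(X),f(X))$. Define the *critical number* of the loss by

$$
K_w=\inf\frac{\mathbb E[D(W,a)+D(W,b)]}{\mathbb E\,D(W,\mathbb EW)},
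$$

where the infimum is over $0<a<b<1$ and nonconstant random variables $W\in\{a,b\}$.

**Theorem 3.**

*(a) We have $2\le K_w\le4$, and $K_w=4$ if and only if $w^{-1/3}$ is concave.*

*(b) Having at most $K$ states is safe if and only if $K\le K_w$. In that case,*

$$
\Phi_j^*\ \ge\ K_w\sup_{0<\lambda\le1/5}\lambda\big(L_{-j}-\epsilon-\omega(\lambda)\big),
$$

*where $\omega(\lambda)=\int_0^1\min\{\lambda,t(1-t)\}\,w(t)\,dt$ tends to zero with $\lambda$.*

Up to scale, $w^{-1/3}$ equals $1$ for squared loss, $(t(1-t))^{1/3}$ for log loss, and $(t(1-t))^{1/2}$ for exponential loss. All three are concave. For spherical loss it equals $(t^2+(1-t)^2)^{1/2}$, which is strictly convex, and we show that $K_w=2+\sqrt2$. **No smooth strictly proper loss tolerates five states.**

We can also find the exact point at which a given observed distribution is explained away. Let $\underline m(Z)$ and $\overline m(Z)$ be the conditional essential infimum and supremum of $m(X)$ given $Z$.

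**Proposition 1.** *Fix a loss as above, an integer $K\ge2$, and a law of $(X,Y)$ with $Z$ atomless. Some $K$-state model reproduces this law, satisfies Assumption 1, and has $\Phi_j^*=0$ if and only if*

$$
K\eta\ \ge\ \mathbb E\big[D(m(X),\underline m(Z))+D(m(X),\overline m(Z))\big].
$$

Whenever the right side is finite, any $\eta>0$ suffices for large enough $K$. Some restriction beyond Assumption 1 is therefore unavoidable.

### 3.4 Two Bits for Logarithmic Loss

Now let $Y$ have any finite number of classes, and let $m$ and $f_u$ be vectors of conditional class probabilities. Under log loss, $V$ is the conditional mutual information $I(Y;X_j\mid Z)$.

**Theorem 4.** *Under log loss, if $U$ has at most $\Gamma$ effective states, then*

$$
\Phi_j^*\ \ge\ \frac1{100}\Big(2\sqrt{I(Y;X_j\mid Z)}-\sqrt{\Gamma\eta}\Big)_+^2 .
$$

*Having at most $\Gamma$ effective states is safe if and only if $\Gamma\le4$.*

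The constants do not depend on the number of classes. The factor $2$ is optimal, but we have not optimized the factor $1/100$.

## 4 EXAMPLES

Table 2 compares exact population bounds over the class of all models. UNIVERSE is given the true values of $\epsilon$ and of the drift. The drift is the largest absolute difference between the importance of $X_j$ to $f_u$ on $\{U=u\}$ and on $\{U\ne u\}$.

The first row is the motivating example of Donnelly et al. Here $Y=X_1\oplus X_{2+U}$ for independent fair bits, and we take $j=1$. The second row is the model of Appendix A with four states and $t=1/2$. The third is the example from Section 1.

| Example | $\epsilon$ | Least VI in Rashomon set | Drift | UNIVERSE lower bound | Our lower bound | $\Phi_j^*$ |
|---|---|---|---|---|---|---|
| 0-1 loss, 2 states | $1/4$ | $1/4$ | $1/2$ | $-1/4$ | $1/4$ | $1/2$ |
| Squared loss, 4 states | $1/16$ | $1/4$ | $1/3$ | $-1/12$ | $1/8$ | $1/8$ |
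| Squared loss, 5 states | $1/5$ | $\frac12-\frac1{\sqrt5}$ | $3/8$ | $\frac18-\frac1{\sqrt5}$ | $0$ | $0$ |

*Table 2: Lower bounds on the true importance.*

In the first two rows, knowing the number of states certifies importance, while UNIVERSE with the exact drift does not. The second row also shows that the least importance in the Rashomon set can exceed the truth with four states, so Theorem 2 cannot be obtained by setting $\tau_j=0$.

## 5 CONCLUSION

We determined how complex a hidden variable can be before a feature that every accurate model needs may be truly irrelevant. The answer is two states for 0-1 loss and four states, or two bits, for squared and log loss. For other smooth proper losses it is given by the critical number $K_w$.

The bound on the number of states is still an assumption about unobserved data, although a single bound serves all features. Our results concern model reliance, and we do not know whether SHAP has a similar threshold. The optimal multiplicative constant in Theorem 4 also remains open.

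## References

Bhatia, R. and Davis, C. (2000). A better bound on the variance. *American Mathematical Monthly*, 107.

Borgonovo, E., Cappelli, F., Lu, X., Plischke, E., and Rudin, C. (2026). Trustworthy feature importance avoids unrestricted permutations. arXiv:2604.11253.

Breiman, L. (2001). Statistical modeling: The two cultures. *Statistical Science*, 16.

Chernozhukov, V., Cinelli, C., Newey, W., Sharma, A., and Syrgkanis, V. (2022). Long story short: Omitted variable bias in causal machine learning. NBER working paper.

Cornfield, J., Haenszel, W., Hammond, E. C., Lilienfeld, A. M., Shimkin, M. B., and Wynder, E. L. (1959). Smoking and lung cancer: Recent evidence and a discussion of some questions. *Journal of the National Cancer Institute*, 22.

Crooks, G. E. (2008). Inequalities between the Jensen–Shannon and Jeffreys divergences. Technical note.

Ding, P. and VanderWeele, T. J. (2014). Generalized Cornfield conditions for the risk difference. *Biometrika*, 101.

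Dong, J. and Rudin, C. (2020). Exploring the cloud of variable importance for the set of all good models. *Nature Machine Intelligence*, 2.

Donnelly, J., Katta, S., Borgonovo, E., and Rudin, C. (2026). Doctor Rashomon and the UNIVERSE of madness: Variable importance with unobserved confounding and the Rashomon effect. *AISTATS*. arXiv:2510.12734.

Fisher, A., Rudin, C., and Dominici, F. (2019). All models are wrong, but many are useful. *Journal of Machine Learning Research*, 20.

Issa, I., Wagner, A. B., and Kamath, S. (2020). An operational approach to information leakage. *IEEE Transactions on Information Theory*, 66.

Jiang, Z., Wei, L., and Kocaoglu, M. (2023). Approximate causal effect identification under weak confounding. arXiv:2306.13242.

Jun, S. J. and Zincenko, F. (2026). Sensitivity analysis for the average treatment effect under discrete unobserved confounders. arXiv:2606.22255.

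Jung, Y. and Kang, B. (2026). Information-theoretic causal bounds under unmeasured confounding. arXiv:2601.17160.

Karlin, S. and Novikoff, A. (1963). Generalized convex inequalities. *Pacific Journal of Mathematics*, 13.

Reid, M. D. and Williamson, R. C. (2011). Information, divergence and risk for binary experiments. *Journal of Machine Learning Research*, 12.

Schervish, M. J. (1989). A general method for comparing probability assessors. *Annals of Statistics*, 17.

## A THE CYCLIC MODEL

One construction proves all our sharpness claims. Fix $\Gamma\ge2$, $q\in(0,1)$, and numbers $m_0,m_1,c_0,c_1\in[0,1]$. Let $X_j\sim\text{Bernoulli}(q)$, let $Z$ be uniform on a circle of length $\Gamma$, and let $\xi$ be uniform on $[0,1)$, all independent. Working modulo $\Gamma$, set $U=Z+X_j+\xi$ and

$$
f_u(x_j,z)=\begin{cases}c_0&x_j=1,\ u-z\in[0,1),\\ c_1&x_j=0,\ u-z\in[1,2),\\ m_{x_j}&\text{otherwise.}\end{cases}
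$$

Draw $Y\sim\text{Bernoulli}(f_U(X))$. Since $p_u(x)\le1$, there are at most $\Gamma$ effective states. For integer $\Gamma$, taking $\xi=0$ and $Z$ uniform on the integers modulo $\Gamma$ gives exactly $\Gamma$ states.

In both versions, $f_U(X)=m(X)=m_{X_j}$. Each exceptional set of $z$ has probability $1/\Gamma$. Hence, for a proper loss and every $u$,

$$
\begin{aligned}
L(f_u)-L(m)&=\frac{qD(m_1,c_0)+(1-q)D(m_0,c_1)}{\Gamma},\\
\Phi_j^*&=q(1-q)\big[D(m_0,c_0)+D(m_1,c_1)\big].
\end{aligned}\tag{2}
$$

**0-1 loss.** Take three states, $q=1/2$, $m_0=c_0=0$ and $m_1=c_1=1$. Then $L(f_u)=1/3<1/2=L_{-j}$, while $\Phi_j^*=0$.

**Squared loss.** Take $q=1/2$, $m_0=0$, $m_1=1$, $c_0=1-t$ and $c_1=t$, with $t\in[0,1]$. Then $V=1/4$, $\Gamma\eta=t^2$ and $\Phi_j^*=(1-t)^2/2$, which is equality in Theorem 2. Rescaling $Y$ gives any $V>0$. When $\Gamma\eta>4V$, the model with $t=1$ is still admissible and has zero importance.

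**Any proper loss.** If $\Gamma>K_w$, choose $a,b,W$ whose ratio in the definition of $K_w$ is below $\Gamma$. Set $m_0=c_0=a$, $m_1=c_1=b$ and $q=\mathbb P(W=b)$. By (2), we can take $\eta<V$ with $\Phi_j^*=0$.

These failures do not depend on the choice of conditional means on null sets. With probability $\theta$, redraw $U$ uniformly before generating $Y$. Then $0<p_u(x)\le1$ everywhere. All the losses above are continuous at $\theta=0$, so as $\theta\to0$ the gap stays bounded away from zero while $\Phi_j^*\to0$.

## B PROOFS

Throughout, $M=m(X)$, $M'=m(X')$ and $\mu=\mathbb E[M\mid Z]$. The sharpness and failure claims follow from Appendix A and Theorem 3(a), so we prove the remaining assertions.

### B.1 Proof of Theorem 1

Write $d$ for the metric. Extend $X_j'$ to a copy $(X_j',U',Y')$ of $(X_j,U,Y)$ that is conditionally independent given $Z$. Define $d_u=d(f_u(X),f_u(X'))$ and

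$$
Q_u=d(f_u(X'),Y)-d(f_u(X),Y)+d(f_u(X),Y')-d(f_u(X'),Y').
$$

By exchangeability, $\mathbb EQ_u=2\Phi_j(f_u)$ and $\mathbb Ed_U=\mathbb Ed_{U'}=\Phi_j^*$. Pairing the four terms in two ways, the triangle inequality gives

$$
Q_u\le2d_u\qquad\text{and}\qquad Q_u\le2d(Y,Y').
$$

If $U\ne U'$, the first bound gives $Q_1+Q_2\le2(d_U+d_{U'})$. If $U=U'$, then $d(Y,Y')=d_U=d_{U'}$, and the second bound gives the same inequality. Taking expectations proves the claim. Safety follows because $\Phi_j(f_u)\ge L_{-j}-\epsilon$. ∎

### B.2 Proofs of Theorem 2 and Corollary 1

**Lemma 1.** *For any jointly measurable family $(h_u)$ with $\int s_u\mathbb Eh_u(X)^2du<\infty$,*

$$
\big|\mathbb E[(M'-M)h_U(X')]\big|^2\le\mathbb E[\operatorname{Var}(M\mid Z)]\int s_u\,\mathbb Eh_u(X)^2\,du .
$$

*Proof.* Discard the states with $s_u=0$. Let $\sigma^2=\operatorname{Var}(M\mid Z)$ and $\pi_u=\mathbb E[p_u(X)\mid Z]$. The expectation on the left equals $\int\mathbb E[\nu_uh_u(X')]\,du$, where

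$$
\nu_u=\mathbb E[(M'-M)p_u(X)\mid X']=\pi_u(M'-\mu)-\operatorname{Cov}(M,p_u(X)\mid Z).
$$

We have

$$
\begin{aligned}
\mathbb E[\nu_u^2\mid Z]&=\pi_u^2\sigma^2+\operatorname{Cov}(M,p_u(X)\mid Z)^2\\
&\le\sigma^2\,\mathbb E[p_u(X)^2\mid Z]&&\text{by Cauchy–Schwarz}\\
&\le\sigma^2s_u\pi_u&&\text{since }p_u\le s_u.
\end{aligned}
$$

Because $\int\pi_u\,du=1$, it follows that $\int s_u^{-1}\mathbb E\nu_u^2\,du\le\mathbb E\sigma^2$. A second use of Cauchy–Schwarz finishes the proof. ∎

*Proof of Theorem 2.* Put $h_u=f_u-m$. Then $\mathbb Eh_u(X)^2\le\eta$ and $\mathbb E[h_U(X)\mid X,X']=0$. Also $V=\mathbb E\operatorname{Var}(M\mid Z)$, so $\mathbb E(M'-M)^2=2V$.

Let $R=\mathbb E[(M'-M)h_U(X')]$. By (1) and Cauchy–Schwarz,

$$
\sqrt{2V\Phi_j^*}\ \ge\ \mathbb E\big[(M'-M)(f_U(X')-f_U(X))\big]=2V+R. \tag{3}
$$

Lemma 1 gives $|R|\le\sqrt{V\Gamma\eta}$, which proves the lower bound. For the upper bound, expand

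$$
\Phi_j^*=2V+2R+\mathbb E\big(h_U(X')-h_U(X)\big)^2 .
$$

The last term is at most $\int s_u\mathbb E(h_u(X')-h_u(X))^2du\le2\Gamma\eta$.

For binary $Y$ we have $V\le1/4$. If $\Gamma\le4$ and $V>\eta$, the lower bound is therefore at least $2(V-\eta)^2$, which proves safety. ∎

*Proof of Corollary 1.* Enlarge $s$ so that $\int s_u\,du=4$. Define the mixture

$$
g(Z)=\tfrac14\int s_u\,\mathbb E[f_u(X)\mid Z]\,du,
$$

and set $e=g-\mu$ and $\beta=\mathbb Ee^2$. Replacing $h_u$ by $h_u-e$ leaves $R$ unchanged, since $e$ is a function of $Z$. Moreover,

$$
\int s_u\,\mathbb E(h_u-e)^2du=\int s_u\,\mathbb Eh_u^2\,du-4\beta\le4(\eta-\beta).
$$

Lemma 1 and (3) now give $\sqrt V\le\sqrt{\Phi_j^*/2}+\sqrt{\eta-\beta}$. By Minkowski's inequality, we may add $L(m)+\beta$ under the first and last square roots. This yields

$$
\sqrt{L(g)}\le\sqrt{\Phi_j^*/2}+\sqrt\epsilon .
$$

The class $\mathcal G$ contains $g$ or $\mu$, and $L(\mu)\le L(g)$. Hoeffding's inequality for that one fixed function gives $\hat L\le L(g)+t_n$ with probability at least $1-\delta$. ∎

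### B.3 Proof of Theorem 3(a)

For $0<a<\mu<b<1$, let $W\in\{a,b\}$ have mean $\mu$. Define

$$
\begin{aligned}
B&=D(\mu,a)+D(\mu,b)=\int_a^b|t-\mu|\,w(t)\,dt,\\
J&=\mathbb ED(W,\mu)=\int_a^bG(t)\,w(t)\,dt,\qquad G(t)=\frac{((t\wedge\mu)-a)\,(b-(t\vee\mu))}{b-a}.
\end{aligned}
$$

Since $\mathbb ED(W,y)=J+D(\mu,y)$, we have

$$
K_w=2+\inf B/J\ \ge\ 2. \tag{4}
$$

Let $T_a,T_b$ be the tangents to $\psi$ at $a,b$, and let $\Lambda$ be its chord over $[a,b]$. With $k(t)=|t-\mu|-2G(t)$,

$$
B-2J=\int_a^bkw=4\psi(\mu)-T_a(\mu)-T_b(\mu)-2\Lambda(\mu). \tag{5}
$$

Write $\rho=w^{-1/3}$.

**Step 1: (5) is nonnegative when $\rho$ is affine and positive on $[a,b]$.** If $w=1$, it equals $(a+b-2\mu)^2/2$, and other constant weights follow by scaling. Otherwise, an affine change of variable reduces the claim to $\psi(t)=1/t$ on an interval of positive numbers. Such a change multiplies (5) by a positive constant. With $c=1/a+1/b$, the right side of (5) becomes

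$$
4/\mu-4c+\mu c^2=\mu(2/\mu-c)^2\ge0 .
$$

**Step 2: (5) is nonnegative when $\rho$ is concave.** The function $k$ is affine on each side of $\mu$, positive at $a$ and $b$, and negative at $\mu$. Let $t_1<\mu<t_2$ be its zeros, and let $\rho_0$ be the affine function agreeing with $\rho$ at $t_1$ and $t_2$.

By concavity, $0<\rho_0\le\rho$ on $[t_1,t_2]$, and $\rho_0\ge\rho>0$ on the rest of $[a,b]$. Thus $k\cdot(w-\rho_0^{-3})\ge0$ on $[a,b]$. Step 1 gives

$$
\int_a^b kw\ge\int_a^b k\rho_0^{-3}\ge0,
$$

so $K_w\ge4$.

**Step 3: the converse.** Fix $t_0\in(0,1)$, and scale $w$ so that $w(t_0)=1$. Write $\alpha=w'(t_0)$ and $\beta=w''(t_0)$, so that $\rho''(t_0)=(4\alpha^2-3\beta)/9$. Take $a=t_0-h$, $b=t_0+h$ and $\mu=t_0+x$, where $x=\alpha h^2/3$. Taylor expansion of (5) gives

$$
B-2J=2x^2-\tfrac43\alpha h^2x+\tfrac16\beta h^4+o(h^4)=-\tfrac12\rho''(t_0)h^4+o(h^4).
$$

Since $J\sim h^2/2$, we get $B/J\to2$, and hence $K_w\le4$. If $\rho$ is not concave, choose $t_0$ with $\rho''(t_0)>0$. Then $B<2J$ for small $h$, so $K_w<4$. ∎

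**Spherical loss.** Here $\psi(t)=\|(t,1-t)\|_2$. Let $\theta\in(0,\pi/2)$ be the angle between $(a,1-a)$ and $(b,1-b)$. The numerator in the definition of $K_w$ is $(1-\cos\theta)\mathbb E\psi(W)$. Projection onto the angle bisector shows that the denominator is at most $(1-\cos\frac\theta2)\mathbb E\psi(W)$, with equality when $\mathbb P(W=a)\psi(a)=\mathbb P(W=b)\psi(b)$. Therefore

$$
K_w=\inf_\theta2\big(1+\cos\tfrac\theta2\big)=2+\sqrt2 .
$$

### B.4 Reduction to Two Points

In this subsection, all expectations are conditional on $Z=z$. Thus $X$ and $X'$ are independent. Define

$$
V_z=\mathbb ED(M,\mu),\qquad C_z=\int s_u\,\mathbb ED(M,f_u(X))\,du,\qquad \Phi_z=\mathbb ED(f_U(X),f_U(X')).
$$

Their averages over $z$ are, respectively, $V$, at most $\Gamma\eta$, and $\Phi_j^*$. We treat two cases together:

- **(i)** $U$ has $K$ states, $s_u=1$, $\Gamma=K$, and $w$ is any weight from Section 3.3.
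- **(ii)** $U$ has at most $\Gamma$ effective states and $w(t)=1/t$. Here $D(x,y)=x\ln(x/y)-x+y$ is jointly convex.

For $t\in(0,1)$, put

$$
v_+(t)=\mathbb E(M-t)_+,\qquad v_-(t)=\mathbb E(t-M)_+,\qquad v=\min(v_+,v_-).
$$

Since $v_+-v_-=\mu-t$, we have $v=v_-$ to the left of $\mu$ and $v=v_+$ to the right. It follows that $V_z=\int vw$. Since $M\in[0,1]$, we also have $v_+(t)\le\mu(1-t)$ and $v_-(t)\le t(1-\mu)$, so $v(t)\le t(1-t)$.

**Lemma 2.** *In either case, there are functions $I^-\le M'\le I^+$ of $X'$ such that*

$$
C_z\ge\mathbb E\big[D(M',I^-)+D(M',I^+)\big],\qquad
\Phi_z\ge\mathbb E\Big[\int_0^{I^-}v_-w+\int_{I^+}^1v_+w\Big].
$$

*Proof.* Given an interval $[I^-,I^+]$, define the convex function

$$
H(x)=\int_0^{I^-}(t-x)_+w(t)\,dt+\int_{I^+}^1(x-t)_+w(t)\,dt .
$$

It satisfies $H(x)\le D(x,y)$ for all $y\in[I^-,I^+]$. By independence, the second claim is that $\Phi_z\ge\mathbb EH(M)$.

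*Case (i).* Let $I^-$ and $I^+$ be the minimum and maximum of $f_u(X')$ over $u$. They bracket $M'$, which is an average of these values. If $I^-<I^+$, keeping the two extreme states in $C_z$ proves the first claim. If $I^-=I^+$, both divergences vanish. Jensen's inequality given $(X,X')$ yields

$$
\Phi_z\ge\mathbb EH(f_U(X))\ge\mathbb EH(M).
$$

*Case (ii).* Let $\mathcal Q$ be the set of probability densities $q\le s$. Let $I^-$ and $I^+$ be the infimum and supremum of $y_q=\int q_uf_u(X')\,du$ over $\mathcal Q$. They are measurable because $\mathcal Q$ is separable in $L^1$. They bracket $M'$ because $p(X')\in\mathcal Q$. Joint convexity gives

$$
\Phi_z\ge\mathbb ED(M,y_{p(X)})\ge\mathbb EH(M).
$$

For $q\in\mathcal Q$ with $y_q\ge M'$, convexity and monotonicity of $D(M',\cdot)$ on $[M',1]$ give

$$
\int s_uD\big(M',f_u(X')\vee M'\big)du\ge\int q_uD\big(M',f_u(X')\vee M'\big)du\ge D(M',y_q).
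$$

Let $y_q\uparrow I^+$, argue symmetrically for $I^-$, and add the two bounds. This proves the first claim. ∎

If $\Phi_z=0$, the interval in Lemma 2 must contain the whole support of $M$. If $\Phi_z$ is only small, it can miss the tails. The next lemma accounts for this by truncating $M$.

**Lemma 3.** *Suppose that $M$ is nonconstant and $0<\lambda\le1/5$. There are $0<a<\mu<b<1$ such that*

$$
\delta:=\lambda(b-a)=v_-(a)=v_+(b).
$$

*Let $B,J$ be as in Section B.3 for this triple, and define*

$$
\tilde V=\int_a^b(v-\delta)w,\qquad
\mathcal E=\int_{(0,1)\cap[a-5\delta,\,b+5\delta]}\min(v,\delta)\,w,\qquad
V_{\rm out}=V_z-\tilde V-\mathcal E .
$$

*Then $0\le\tilde V\le J$, $V_{\rm out}\ge0$, and*

$$
C_z+\Phi_z/\lambda\ \ge\ B+2\tilde V+4V_{\rm out}. \tag{6}
$$

*Proof.* For $0<\delta\le v(\mu)$, the equations $v_-(a)=v_+(b)=\delta$ have unique solutions, which are continuous in $\delta$. The width $b-a$ decreases from a positive limit to zero as $\delta$ increases. Hence $\delta=\lambda(b-a)$ for some $\delta<v(\mu)$.

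Let $\tilde M$ be $M$ clipped to $[a,b]$. Its mean is $\mu+v_-(a)-v_+(b)=\mu$. For $t\in[a,b]$, its analogues of $v_\pm(t)$ are $v_\pm(t)-\delta$. Thus $\tilde V=\mathbb ED(\tilde M,\mu)$, which is at most $J$ because a convex function lies below its chord. Since $v\le\delta$ off $[a,b]$, the remainder $V_{\rm out}$ is the integral of $vw$ outside $[a-5\delta,b+5\delta]$.

Now add $\lambda$ times the first inequality of Lemma 2 to the second, and write the result as an integral against $w(t)\,dt$. For almost every $t>M'$, the integrand is $\lambda(t-M')$ or $v_+(t)$, according to whether $t<I^+$ or $t>I^+$. The case $t<M'$ is symmetric. Since $M'$ has the law of $M$, we obtain $\lambda C_z+\Phi_z\ge\int\Psi w$, where

$$
\Psi(t)=\mathbb E\min\{\lambda(t-M)_+,v_+(t)\}+\mathbb E\min\{\lambda(M-t)_+,v_-(t)\}.
$$

For $t\in[a,b]$, both $v_\pm(t)$ are at least $\lambda(b-a)$. Hence

$$
\Psi(t)\ge\lambda\,\mathbb E|\tilde M-t|=\lambda\big(|t-\mu|+2(v(t)-\delta)\big).
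$$

For $t\ge b+5\delta$,

$$
\begin{aligned}
\Psi(t)&\ge\frac{\lambda v_+(t)}{\delta}\,\mathbb E\min\{(t-M)_+,b-a\}&&\text{since }v_+(t)\le\delta\\
&\ge\frac{\lambda v_+(t)}{\delta}\,\mathbb E\big[5\delta-(M-b)_+\big]&&\text{since }b-a\ge5\delta\\
&=4\lambda v(t)&&\text{since }v_+(b)=\delta.
\end{aligned}
$$

The same bound holds for $t\le a-5\delta$ by symmetry. Integrating over these three regions proves (6). ∎

### B.5 Proofs of Theorem 3(b) and Proposition 1

*Proof of Theorem 3(b).* Use case (i). By (4), $B\ge(K_w-2)J\ge(K_w-2)\tilde V$. Since $\delta\le\lambda$ and $v(t)\le t(1-t)$, we have $\mathcal E\le\omega(\lambda)$. Using $K_w\le4$ in (6) gives

$$
C_z+\Phi_z/\lambda\ \ge\ K_w(\tilde V+V_{\rm out})\ \ge\ K_w\big(V_z-\omega(\lambda)\big).
$$

The outer inequality is trivial when $M$ is constant. Averaging over $z$ and using $K\eta\le K_w\eta$ proves the stated bound. By dominated convergence, $\omega(\lambda)\to0$ as $\lambda\to0$, which proves safety. ∎

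*Proof of Proposition 1.* Suppose $\Phi_j^*=0$. Since $w>0$, the second inequality of Lemma 2 forces $I^-\le\underline m$ and $I^+\ge\overline m$ almost surely. Averaging the first inequality over $z$ gives the required bound on $K\eta$.

Conversely, suppose that bound holds. The set functions

$$
E\mapsto\mathbb E[D(M,\underline m)\mathbf 1\{Z\in E\}],\qquad E\mapsto\mathbb E[D(M,\overline m)\mathbf 1\{Z\in E\}]
$$

are then finite atomless measures. Lyapunov's convexity theorem states that a finite atomless $\mathbb R^d$-valued measure has convex range. Applying it repeatedly, we partition the values of $Z$ into sets $E_k$, indexed modulo $K$, each carrying a $1/K$ share of both measures.

On $E_k$, put $f_k=\underline m$, $f_{k+1}=\overline m$, and $f_u=m$ for all other $u$. Given $X$ with $Z\in E_k$, draw $U\in\{k,k+1\}$ so that $\mathbb E[f_U(X)\mid X]=M$. Then draw $Y\sim\text{Bernoulli}(f_U(X))$.

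This reproduces the observed law. Each sub-model has excess loss

$$
\tfrac1K\,\mathbb E[D(M,\underline m)+D(M,\overline m)]\le\eta .
$$

Finally, $f_U(X')=f_U(X)$, so $\Phi_j^*=0$. ∎

### B.6 Proof of Theorem 4

The Kullback–Leibler divergence is the sum over classes of $D(x,y)=x\ln(x/y)-x+y$. We first fix one class and one value of $z$, and apply case (ii) to the indicator of that class.

Let $0<\lambda\le1/5$ and $T=C_z+\Phi_z/\lambda$. We claim that

$$
4V_z\le(1+93\lambda)T. \tag{7}
$$

We may assume that $M$ is nonconstant. Lemma 3 gives

$$
4V_z\le T-(B-2J)+4\mathcal E,\qquad B\le T. \tag{8}
$$

Since $t^{1/3}$ is concave, Theorem 3(a) gives $B-2J\ge0$.

**Step 1: bounding the truncation error.** Put $r=b/a$, and recall that $5\delta\le b-a$. The integral defining $\mathcal E$ has three parts.

- The interval $[a,b]$ contributes $\delta\ln r$.
- The part to the right of $b$ contributes at most $5\delta^2/b\le\delta(1-1/r)\le\delta\ln r$.
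- For $t<a$, convexity of $v_-$ and $v_-(0)=0$ give $v(t)\le\delta t/a$. This part contributes at most $\delta\min(r-1,1)\le\delta\ln r/\ln2$.

Adding these bounds gives $4\mathcal E\le14\,\delta\ln r$.

**Step 2: the case $r\le e^6$.** Direct calculation gives

$$
B=2D(\mu,\sqrt{ab})+(\sqrt b-\sqrt a)^2\ge(\sqrt b-\sqrt a)^2 .
$$

Since $x\coth(x/4)$ is increasing,

$$
\frac{(b-a)\ln r}{(\sqrt b-\sqrt a)^2}=\ln r\cdot\coth\Big(\frac{\ln r}4\Big)\le6\coth\tfrac32<6.63 .
$$

Thus $4\mathcal E\le93\lambda B$, and (7) follows from (8).

**Step 3: the case $r>e^6$.** We have $J=\mathbb E[W\ln(W/\mu)]\le\mu\ln(b/\mu)$. With $g=(ab^3)^{1/4}$, minimizing over $\mu>0$ gives

$$
B-2J\ \ge\ 4\mu\ln(\mu/g)-2\mu+b\ \ge\ b-4e^{-1/2}g\ \ge\ (1-4e^{-2})b\ >\ 0.45\,b .
$$

On the other hand, $\delta=v_-(a)\le a$, so

$$
4\mathcal E\le14\,b\,\frac{\ln r}{r}\le84e^{-6}b<0.21\,b .
$$

Hence $4V_z\le T$ by (8), which proves (7) in this case too.

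**Step 4: summing over classes and strata.** For $\lambda\le1/5$, inequality (7) implies

$$
4V_z\le(100+1/\lambda)(\Phi_z+\lambda C_z).
$$

This also holds for $\lambda>1/5$, because (7) at $\lambda=1/5$ reads $4V_z\le98(\Phi_z+C_z/5)$. Summing over classes and averaging over $z$ gives

$$
4V\le(100+1/\lambda)(\Phi_j^*+\lambda\Gamma\eta)\qquad\text{for all }\lambda>0 .
$$

The infimum of the right side is $\big(10\sqrt{\Phi_j^*}+\sqrt{\Gamma\eta}\big)^2$, which proves the stated bound. For binary $Y$ we have $V\le\ln2<1$. If $\Gamma\le4$ and $V>\eta$, the bound is therefore at least $(V-\eta)^2/100$, which proves safety. ∎
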